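\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\ORows}{\textnormal{\textsc{Orthogonal-Rows}}}
\newcommand{\LRows}{\textnormal{\textsc{Layered-Rows}}}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\sx}{\mathsf x}
\newcommand{\sn}{\mathsf n}
\newcommand{\sset}{\mathsf s}
\newcommand{\ind}{\mathbf 1}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries The Quantum Query Complexity of the\\ Uncovered Set Is $N^{11/6\pm o(1)}$}
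\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uncovered set of a tournament consists of its kings, the vertices that reach every other vertex in at most two steps. On $N$ vertices, computing this set takes $\Theta(N^2)$ classical edge queries. Arora and Kumar placed its bounded-error quantum query complexity between $\Omega(N^{3/2})$ and the trivial $O(N^2)$. We determine the exponent: $\tilde O(N^{11/6})$ quantum queries suffice, and $\Omega(N^{11/6-\eps})$ are necessary for every constant $\eps>0$, even to compute only the number of kings. The same exponent governs listing the vertices of eccentricity at most two in an $N$-vertex graph, and listing the maximal sets among $N$ subsets of an $N$-element universe. Our hard instances place sparse random bits on many superimposed Ruzsa--Szemer\'edi graphs. We analyze them with a signed adversary whose weights adapt to what the algorithm has learned.
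\end{abstract}

\section{Introduction}

In a \emph{tournament}, every two of $N$ alternatives have been compared, and an arc points from the winner of each comparison to the loser. There need not be an alternative that beats all others, so the overall winners are selected by a rule called a \emph{tournament solution}; see~\cite{BBH16}. A central example is the \emph{uncovered set} $\UC(T)$. It discards $v$ whenever some $u$ beats both $v$ and everything that $v$ beats. The remaining vertices are exactly the \emph{kings}, from which every vertex can be reached in at most two steps.

When comparisons are expensive, one wants to find the winners while learning few of them. Classically little can be saved: Maiti and Dey~\cite{MD24} proved $\Omega(N^2)$ query lower bounds for the uncovered set and for many other solutions.

Arora and Kumar~\cite{AK26} showed that quantum queries separate these solutions. The Copeland set, which is contained in $\UC(T)$, still needs $\Theta(N^2)$ queries. The top cycle, which contains $\UC(T)$, needs only $\tilde\Theta(N)$. They determined the exponent of every problem they studied except the uncovered set, for which they proved an $\Omega(N^{3/2})$ lower bound. Their work left open both whether this bound is tight and whether there is any quantum speedup.

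\subsection{Results in this paper}

We close this gap up to a factor $N^{o(1)}$, and the answer lies at neither end. Table~\ref{tab:results} places it among the known bounds.

\begin{theorem}\label{thm:main}
The uncovered set of an $N$-vertex tournament can be computed with bounded error using $\tilde O(N^{11/6})$ quantum queries. For every constant $\eps>0$, every bounded-error quantum algorithm that computes $\UC(T)$, or only $|\UC(T)|$, makes $\Omega(N^{11/6-\eps})$ queries.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Problem & Quantum queries & Result\\
\midrule
One king & $\tilde\Theta(\sqrt N)$ & \cite{MPS23}\\
Top cycle & $\tilde\Theta(N)$ & \cite{AK26}\\
Copeland set & $\Theta(N^2)$ & \cite{AK26}\\
Uncovered set & $\Omega(N^{3/2})$, $O(N^2)$ & \cite{AK26}\\
\midrule
Uncovered set, or its size & $N^{11/6\pm o(1)}$ & Thm.~\ref{thm:lower}, \ref{thm:upper}\\
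Vertices of eccentricity at most two & $N^{11/6\pm o(1)}$ & Cor.~\ref{cor:other}\\
Maximal sets of a family & $N^{11/6\pm o(1)}$ & Cor.~\ref{cor:other}\\
\bottomrule
\end{tabular}
\caption{Bounded-error quantum query complexity. Only queries are counted.}
\label{tab:results}
\end{table}

The exponent comes from balancing two costs. Put $m=N^{1/3}$. Suppose that a pair of vertices has about $m^2$ possible two-step paths, and that each arc of these paths is present with probability $1/m$. Testing all vertices by nested Grover search costs about $N\cdot\sqrt N\cdot m=N^{11/6}$ queries. Finding all the present arcs costs about $N^2/\sqrt m=N^{11/6}$ queries as well.

Our algorithm shows that no tournament is substantially harder. It finds $\tilde O(N^{5/3})$ carefully chosen arcs, after which only $\tilde O(N^{8/3})$ possible paths remain to be searched.

The lower bound is the main part of the paper. It needs instances in which $N^{2-o(1)}$ arcs are unknown, and yet $N^{2-o(1)}$ pairs have only about $m^2$ possible paths each. A Ruzsa--Szemer\'edi graph achieves this, but it splits the input into blocks that an algorithm can learn and exploit one at a time. We therefore superimpose many such graphs with unrelated block structures. The analysis must then cope with the fact that each present arc serves about $m$ pairs at once. We do this with an adversary that stops using an arc once the algorithm has made it important for too many pairs. A supermodular maximization (Lemma~\ref{lem:rates}) ensures that a single query changes these decisions very little.

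\subsection{Related work}

\paragraph{Kings:}
Mande, Paraashar and Saurabh~\cite{MPS23} determined the quantum query complexity of finding one king up to logarithmic factors. The lower bound of~\cite{AK26} for the set of all kings uses Ambainis's adversary theorem on a counting problem. Like them, we encode a counting problem in the kings of a tournament, but both the problem and its analysis are different.

\paragraph{Orthogonal vectors and formulas with shared inputs:}
Gilani, Le Gall and Zhou~\cite{GLZ26} showed that detecting an orthogonal pair among $N$ Boolean vectors of dimension $N$ takes between $\Omega(N^{5/4})$ and $\tilde O(N^{17/12})$ queries. They also showed that deciding whether a graph has radius at most two takes $\tilde\Theta(N^{3/2})$ queries. Senge~\cite{Sen26} relates the first problem to deciding whether every vertex of a tournament is a king. We do not determine the complexity of that decision problem. Our algorithm follows the plan of Childs, Kimmel and Kothari~\cite{CKK12}, developed further in~\cite{BKT21}: shrink a formula by querying its most influential inputs, then evaluate what remains. The preprocessing in~\cite{GLZ26} is in the same spirit.

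\paragraph{Quantum lower bounds on random inputs:}
Our proof is an adversary argument with negative weights~\cite{HLS07}. It uses the records of Zhandry's compressed oracle~\cite{Zha19}, in the form for biased bits of~\cite{HM23}. The idea of comparing a planted computation with an unplanted one through a linear map appears in the work of Belovs~\cite{Bel26}, Gilani and Zhou~\cite{GZ26}, and Cornelissen, Gilani and Zhou~\cite{CGZ26}. The last paper also uses a smooth cutoff on the number of records, and~\cite{GZ26} uses a generalization of the Ruzsa--Szemer\'edi construction~\cite{RS78}. Those works plant a certificate of constant size. Here the planted event is the absence of polynomially many paths, and the bound must accumulate over $N^{1-o(1)}$ vertices whose tests share their inputs.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$, and we identify a Boolean vector with its support. The notation $u\to v$ means that $u$ beats $v$. For sets of vertices, it means that all arcs between them have this direction. A vertex of maximum out-degree is a king. Hence all vertices of a regular tournament are kings, and regular tournaments exist on every odd number of vertices.

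\subsection{Quantum query model}

A query returns one input bit, such as the orientation of one edge, and queries may be made in superposition. We write $Q(\cdot)$ for the number of queries needed for error at most $1/3$ on every input. We use the equivalent phase oracle. The workspace is an orthogonal sum of subspaces, one for each input bit $a$, on which a query multiplies by $1-2x_a$, and one further subspace on which it does nothing.

We use three known results. The first is the guessing theorem of Lin and Lin, applied with the constant guess $0$.

\begin{theorem}[\cite{LL16}]\label{thm:linlin}
Suppose that on every input a deterministic algorithm reads at most $t$ bits, of which at most $g\ge1$ are ones. Then its transcript can be computed with bounded error using $O(\sqrt{tg})$ quantum queries.
\end{theorem}

\begin{theorem}[\cite{Rei11}]\label{thm:formula}
An AND--OR formula with $s$ leaves, in which variables may repeat, can be evaluated with bounded error using $O(\sqrt s)$ quantum queries.
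\end{theorem}

\begin{theorem}[\cite{Beh46}]\label{thm:behrend}
There is a set $\Sigma\subseteq\mathbb Z_m$ of size $m^{1-o(1)}$ in which $y+y'=2y''$ holds only when $y=y'=y''$.
\end{theorem}

\subsection{The Orthogonal-Rows and Layered-Rows problems}\label{sec:problems}

\begin{definition}[\ORows]
Given $A,B\in\{0,1\}^{N\times N}$, output the set of all $i$ such that the rows $A_i$ and $B_j$ are disjoint for some $j$.
\end{definition}

Our hard instances have the following parameters. Fix $0<\eps\le1/10$ and the constants $d=\lceil20/\eps\rceil$ and $R=\lceil100d/\eps\rceil$. Let $m$ be a sufficiently large odd integer, and put
\[
n=m^3,\qquad M=\lceil m^{1-\eps}\rceil,\qquad L=\lceil\ln^2m\rceil .
\]
Let $D$ be the least integer for which $p:=(1-m^{-2})^{RD}\le m^{-3-2\eps}$. Then
\begin{equation}\label{eq:params}
p\ge\tfrac12m^{-3-2\eps},\qquad D\le\frac{4m^2\ln m}{R},\qquad \Bigl(\frac{8LM}{m}\Bigr)^d\le m^{-10}.
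\end{equation}
In the lower bound, the constants and powers of $\log m$ hidden by $O$, $\Omega$ and $\tilde O$ may depend on $\eps$. A quantity is \emph{negligible}, written $\negl$, if it is $m^{-\omega(1)}$.

Let $I$ and $J$ be disjoint sets of $n$ \emph{rows} each, and let $\Sigma$ be as in Theorem~\ref{thm:behrend}.

\begin{lemma}\label{lem:labels}
There are labels $\ell\colon I\cup J\to\mathbb Z_m^R$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The set $\cC=\{(i,j)\in I\times J:\ell(j)-\ell(i)\in\Sigma^R\}$ has size at least $m^{6-\eps}$.
\item For every $H\subseteq[R]\times\mathbb Z_m$ with $|H|\le M$, at most $m$ rows $v$ satisfy $(r,\ell_r(v))\in H$ for more than $d$ values of $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the labels independently and uniformly. Then $\E|\cC|=m^{6-o(1)}\ge2m^{6-\eps}$ and $|\cC|\le m^6$, so (a) holds with probability at least $m^{-\eps}$. For fixed $H$, a row is counted in (b) with probability at most $(M/m)^{d+1}\le m^{-10}$. Thus (b) fails with probability at most $(Rm+1)^M(2n)^mm^{-10m}\le m^{-m}$.
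\end{proof}

Fix such labels. Until the end of Section~\ref{sec:lb}, a \emph{pair} is an element of $\cC$.

\begin{definition}[\LRows]
Each row $u$ has a \emph{block} $\beta=(u,r,z)$ for every \emph{layer} $r\in[R]$ and every $z\in\mathbb Z_m$. The input $x$ has a bit $x_{\beta,k}$ for every block $\beta$ and \emph{position} $k\in[D]$. In layer $r$, the pair $c=(i,j)$ \emph{uses} the two blocks
\[
(i,r,\ell_r(j))\qquad\text{and}\qquad(j,r,\ell_r(i)).
\]
If $\beta$ is one of them, we denote the other by $\beta^c$. A \emph{common one} is a position at which both have a $1$. The pair is \emph{orthogonal} if it has no common one in any layer. The task is to compute the number $f(x)$ of rows of $I$ that belong to an orthogonal pair.
\end{definition}

For a fixed block $\beta$, the blocks $\beta^c$ lie in different rows for different pairs $c$.

\section{A Query Lower Bound for the Layered-Rows Problem}\label{sec:lb}

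\begin{theorem}\label{thm:layered}
$Q(\LRows)=\Omega(m^{11/2-6\eps})$.
\end{theorem}

For each pair $c$ we build an operator $\Gamma_c$. It predicts the state of an algorithm on inputs where $c$ is orthogonal from its states on ordinary random inputs. The prediction is exact before the first query and must fail after the last. The task is to show that one query does little damage to all the predictions together.

The simplest predictor inserts random common ones into the blocks of $c$. But a single $1$ is shared by about $m$ pairs, and querying it damages all their predictions. We repair this in three ways. A truncated inclusion--exclusion confines the damage to pairs for which the algorithm has already recorded many common ones. Adaptive rates stop the insertions at positions shared by many such pairs, and in blocks with many records. Finally, a scalar factor abandons a pair when too many of its blocks have many records.

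\subsection{Records and typical outcomes}

Let $\mu$ be the distribution in which each input bit is $1$ independently with probability $1/m$. A \emph{state} is a function $\psi$ from inputs to the workspace. It is \emph{bounded} if $\|\psi(x)\|\le1$ for all $x$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. A subscript $c$ means that $\mu$ is conditioned on $c$ being orthogonal, an event of probability $p$. Operators on scalar functions act on states coordinatewise, and so commute with all operators on the workspace. We abbreviate $\langle\psi,Y\psi\rangle$ by $\langle Y\rangle$.

For a bit $a$, let $\sx_a$ be multiplication by $x_a$, and let $\sn_a\psi=\psi-\E_{x_a}\psi$. On the two-dimensional tensor factor of $a$, these are the orthogonal projections onto two unit vectors with inner product $\sqrt{1-1/m}$. Hence
\begin{equation}\label{eq:bit}
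\|[\sn_a,\sx_a]\|^2\le1/m,\qquad \sn_a\preceq2\sx_a+2/m .
\end{equation}
We say that $a$ is \emph{recorded} in the range of $\sn_a$.

A \emph{measurement} selects one of $\sx_a,\sn_a$ for every bit $a$. The selected projections commute. Their joint eigenspaces are indexed by \emph{outcomes} $y$, with one bit $y_a$ for each $a$. The \emph{mass} of $y$ is the squared norm of the component of $\psi$ in that eigenspace. Let $y_\beta\subseteq[D]$ be the support of $y$ in block $\beta$.

\begin{definition}
An indexed family $\cB$ of subsets of $[D]$ is \emph{sparse} if
\[
\sum_{B\in\cB}(|B\cap U|-d)_+\le L|U|\qquad\text{for all $U\subseteq[D]$ with $|U|\le LM$.}
\]
An outcome $y$ is \emph{typical} if the family of all $y_\beta$ is sparse, and $|y_\beta|\le Lm$ and $|y_\beta\cap y_{\beta'}|\le L$ for all blocks $\beta\ne\beta'$.
\end{definition}

Every subfamily of a sparse family is sparse.

\begin{lemma}\label{lem:typical}
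The total mass of the atypical outcomes is negligible, uniformly over all bounded states and all measurements.
\end{lemma}

\begin{proof}
Inequalities between positive semidefinite operators can be tensored. So by~\eqref{eq:bit}, the outcomes equal to $1$ on a given set $F$ of bits have mass at most
\[
\E_\mu\prod_{a\in F}(2x_a+2/m)=(4/m)^{|F|}.
\]
A given block is therefore too large with mass at most $(4eD/(Lm^2))^{Lm}$. A given intersection is too large with mass at most $(16eD/(Lm^2))^L$. Both bounds are negligible, and there are only $2nRm$ blocks.

Suppose that sparsity fails for a set $U$ of size $u\ge1$. Then $y$ equals $1$ on a set $F$ of more than $Lu$ bits with positions in $U$, where $F$ meets every block in either no bits or more than $d$ bits. By~\eqref{eq:params}, this has mass at most
\[
2^{-Lu}\sum_F(8/m)^{|F|}\le2^{-Lu}\Bigl(1+\sum_{s>d}(8u/m)^s\Bigr)^{2nRm}\le2^{1-Lu}.
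\]
Finally, $\sum_{u\ge1}D^u2^{1-Lu}$ is negligible.
\end{proof}

\begin{lemma}\label{lem:few}
For every row $u$ and bounded state $\psi$, we have $\sum_{c\ni u}\|\psi\|_c^2\le Lp^{-1}\|\psi\|^2+\negl$.
\end{lemma}

\begin{proof}
The sum equals $p^{-1}\E_\mu[t(x)\|\psi(x)\|^2]$, where $t(x)\le n$ counts the orthogonal pairs containing $u$. It suffices to show that $\Pr[t>L]$ is negligible. By the Chernoff bound, every block of $u$ has at least $D/m-m^{2/3}$ ones, except with negligible probability. Given such a value of row $u$, the pairs containing $u$ are orthogonal independently, each with probability at most $(1-1/m)^{RD/m-Rm^{2/3}}\le2p$. More than $L$ of them are orthogonal with probability at most $(2np)^L$, which is negligible.
\end{proof}

\subsection{Stable rates}

The next lemma supplies the rates of insertion. Part (c) switches off overused positions, and part (b) says that this can be done stably. Let $\chi(t)=\min\{1,(1-t)_+\}$, which equals $1$ for $t\le0$ and $0$ for $t\ge1$.

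\begin{lemma}\label{lem:rates}
To every family $\cB$ of subsets of $[D]$ and every $S\subseteq[D]$ one can assign a vector $\theta=\theta(S,\cB)\in[0,1]^D$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $|S|\le2M$, then $\sum_k(1-\theta_k)\le4M$. If $|S|\ge3M$, then $\theta=0$.
\item Adding one element to $S$ changes $\theta$ by $\tilde O(m^\eps)$ in Euclidean norm.
\item If $\cB$ is sparse and $\theta_k>0$, then at most $4L$ sets $B\in\cB$ satisfy both $k\in B$ and $|B\cap S|\ge d$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define a vector $\theta^\circ(S)$ for $|S|\le4M$. If $\cB$ is not sparse, it is the all-ones vector. Otherwise let $g(U)=\sum_{B\in\cB}(|B\cap U|-d)_+$. This function is nonnegative and monotone. By convexity of $t\mapsto(t-d)_+$, it is also supermodular:
\[
g(U\cup U')+g(U\cap U')\ge g(U)+g(U').
\]
For $\tau\in[2L,4L]$ put
\[
\Phi(S,\tau)=\max\{g(U)-\tau|U|:S\subseteq U\subseteq[D],\ |U|\le LM\}.
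\]
A maximizer satisfies $(L-\tau)|U|\ge g(U)-\tau|U|\ge-\tau|S|$, so $|U|\le2|S|\le8M$. In particular, the size constraint still holds after we add an element to a maximizer or take the union of two maximizers.

We now use the standard lattice argument~\cite{Top78}. Let $U,U'$ be maximizers for $S\subseteq S'$, respectively. Since $U\cap U'$ is feasible for $S$, supermodularity shows that $U\cup U'$ is a maximizer for $S'$. Hence there is a largest maximizer $U(S,\tau)$, and it grows with $S$. Define
\[
\theta^\circ_k(S)=\Pr_\tau[k\notin U(S,\tau)],\qquad\text{$\tau$ uniform in $[2L,4L]$}.
\]
Then $\sum_k(1-\theta_k^\circ(S))\le2|S|$. If $k\notin U=U(S,\tau)$, then $g(U\cup\{k\})-g(U)\le\tau\le4L$. The left side counts the sets $B\ni k$ with $|B\cap U|\ge d$, so $\theta^\circ$ satisfies (c).

Let $S'$ be $S$ with one element added. Adding this element to a maximizer for $S$ shows that $0\le\Phi(S,\tau)-\Phi(S',\tau)\le\tau$. The function $\Phi(S,\cdot)$ is continuous and piecewise linear, with slope $-|U(S,\tau)|$. Since $U(S,\tau)\subseteq U(S',\tau)$, we get
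\begin{align*}
\|\theta^\circ(S)-\theta^\circ(S')\|_1
&=\frac1{2L}\int_{2L}^{4L}\bigl(|U(S',\tau)|-|U(S,\tau)|\bigr)\,d\tau\\
&=\frac1{2L}\Bigl[\Phi(S,\tau)-\Phi(S',\tau)\Bigr]_{\tau=2L}^{\tau=4L}\le2 .
\end{align*}

Finally, set $\theta=\chi(|S|/M-2)\,\theta^\circ(S)$ if $|S|\le4M$, and $\theta=0$ otherwise. Parts (a) and (c) follow. The change in (b) is at most $2+\sqrt D/M=\tilde O(m^\eps)$.
\end{proof}

\subsection{Inserting common ones}

Colour the positions in $[D]$ independently and uniformly with colours $0,1,\dots,R$. Condition on every colour class having size at most $2D/R$, and call the classes $Z=(Z_0,\dots,Z_R)$. The conditioning has probability $1-\negl$, so it keeps negligible events negligible. We will insert ones at the positions of $Z_1,\dots,Z_R$. The positions of $Z_0$ serve only to monitor the algorithm. All estimates before Section~\ref{sec:query} hold for every such $Z$.

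Fix two distinct blocks $\beta,\beta'$. Let $(\sset_a\psi)(x)$ be the value of $\psi$ at $x$ with bit $a$ set to $1$, and write $\sset_k=\sset_{\beta,k}\sset_{\beta',k}$. These are commuting idempotents. For $t\in[R]$ and $\lambda\in[0,1]^D$ define
\[
P_t(\lambda)=\exp\Bigl(\frac1{m^2}\sum_{k\in Z_t}\lambda_k(\sset_k-1)\Bigr)
=\prod_{k\in Z_t}\bigl(1+\rho_k(\sset_k-1)\bigr),\qquad\rho_k=1-e^{-\lambda_k/m^2}.
\]
Thus $P_t(\lambda)$ averages over the inputs obtained by making each $k\in Z_t$ a common one with probability $\rho_k$.

In this subsection, operators are regarded as maps from $L^2(\mu)$ to $L^2(\nu)$ on the bits concerned, where $\nu$ is $\mu$ conditioned on having no common one among those bits. Operator norms and adjoints refer to these spaces. Both measures are products over positions, so bounds on $Y^\dagger Y$ can be tensored over different colours and layers. Put
\[
\kappa=2m^{8/R^2},\qquad H_t=\sum_{k\in Z_t}\sn_{\beta,k}\sx_{\beta',k},\qquad H'_t=\frac1m\sum_{k\in Z_t}\sn_{\beta',k}.
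\]

\begin{lemma}\label{lem:colour}
For all $\lambda,\lambda'\in[0,1]^D$:
\begin{enumerate}[label=(\alph*)]
\item $\|P_t(\lambda)\|^2\le2\exp\bigl(m^{-2}\sum_{k\in Z_t}(1-\lambda_k)\bigr)\le\kappa$;
\item $Y=P_t(\lambda)-P_t(\lambda')$ satisfies $Y^\dagger Y\preceq2\kappa m^{-2}\|\lambda-\lambda'\|_2^2\,(H_t+H'_t)$;
\item for $k\in Z_t$, the commutator $Y=[P_t(\lambda),\sx_{\beta,k}]$ satisfies $Y^\dagger Y\preceq\kappa m^{-2}\lambda_k^2\,\sx_{\beta',k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Draw an input from $\nu$ and perform the random insertions. The density of the result with respect to $\mu$ is a product over positions. Its factor at $k$ is $\rho_km^2\le1$ if $k$ is a common one. Otherwise it is
\[
\frac{e^{-\lambda_k/m^2}}{1-m^{-2}}\le\exp\bigl((1-\lambda_k)m^{-2}+m^{-4}\bigr).
\]
By Jensen's inequality, the maximum density bounds $\|P_t(\lambda)\|^2$. Now use $|Z_t|\le8m^2\ln m/R^2$.

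(b) Put $v=\lambda-\lambda'$. Differentiating the exponential gives
\[
Y=\int_0^1P_t(\lambda'+sv)\,ds\cdot\frac1{m^2}\sum_{k\in Z_t}v_k(\sset_k-1).
\]
By (a) and Cauchy--Schwarz, $\|Y\psi\|_\nu^2\le\kappa m^{-4}\|v\|_2^2\sum_{k\in Z_t}\|(\sset_k-1)\psi\|^2$. A direct calculation on one bit gives
\[
\|\sset_a\psi\|^2=m\langle\sx_a\rangle,\qquad\|(\sset_a-1)\psi\|^2=m\langle\sn_a\rangle .
\]
For $a=(\beta,k)$ and $b=(\beta',k)$ we have $\sset_k-1=(\sset_a-1)\sset_b+(\sset_b-1)$. Hence $\|(\sset_k-1)\psi\|^2\le2m^2\langle\sn_a\sx_b\rangle+2m\langle\sn_b\rangle$, which proves (b).

(c) We have $Y=\rho_kP_t(\lambda'')(1-\sx_a)\sset_k$, where $\lambda''$ is $\lambda$ with its $k$th entry set to zero. So $\|Y\psi\|_\nu^2\le\kappa\rho_k^2m^2\langle\sx_a\sx_b\rangle$, and $\rho_k\le\lambda_k/m^2$.
\end{proof}

We combine the colours by truncating the expansion of $\bigotimes_t\bigl((1-P_t)+P_t\bigr)$. Define
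\[
G(\lambda)=\sum_{\substack{F\subseteq[R]\\|F|\le3d}}\ \bigotimes_{t\in F}\bigl(1-P_t(\lambda)\bigr)\otimes\bigotimes_{t\notin F}P_t(\lambda),
\qquad W_F=\prod_{t\in F}(H_t+H'_t).
\]
The operator $G(\lambda)$ fixes constant functions. It is symmetric in $\beta$ and $\beta'$, so the bounds below can be used with either block in the role of $\beta$.

\begin{lemma}\label{lem:layer}
For all $\lambda,\lambda'\in[0,1]^D$:
\begin{enumerate}[label=(\alph*)]
\item $\|G(\lambda)\|^2=O(\kappa^R)$, and $\|G(\lambda)\|^2=O(\kappa^{3d})$ if $\sum_k(1-\lambda_k)\le8M$;
\item $Y=G(\lambda)-G(\lambda')$ satisfies
\[
Y^\dagger Y\preceq\tilde O(\kappa^Rm^{-2})\,\|\lambda-\lambda'\|_2^2\sum_{|F|=3d+1}W_F;
\]
\item for $k\in Z_t$ with $t\ge1$, the commutator $Y=[G(\lambda),\sx_{\beta,k}]$ satisfies
\[
Y^\dagger Y\preceq\tilde O(\kappa^Rm^{-2})\,\lambda_k^2\,\sx_{\beta',k}\sum_{|F|=3d,\ t\notin F}W_F .
\]
\end{enumerate}
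\end{lemma}

\begin{proof}
The sum defining $G$ has a constant number of terms, and $1-P_t(\lambda)=P_t(0)-P_t(\lambda)$ has squared norm at most $4\kappa$. Under the extra hypothesis in (a), Lemma~\ref{lem:colour}(a) gives $\|P_t(\lambda)\|^2\le3$. This proves (a).

With the other colours fixed, $G$ is an affine function of $P_t$. In its linear part, the terms for $F$ and $F\cup\{t\}$ cancel whenever $t\notin F$ and $|F|<3d$. The linear part is therefore $P_t\otimes G_t$, where
\[
G_t=\sum_{|F|=3d,\ t\notin F}\ \bigotimes_{s\in F}(1-P_s)\otimes\bigotimes_{s\notin F\cup\{t\}}P_s .
\]
Apply Lemma~\ref{lem:colour}(b) to each factor $1-P_s$, using $\|\lambda\|_2^2\le D=\tilde O(m^2)$. For every $\lambda$ this gives
\[
G_t^\dagger G_t\preceq\tilde O(\kappa^{R-1})\sum_{|F|=3d,\ t\notin F}W_F .
\]
Part (c) follows from $Y=[P_t,\sx_{\beta,k}]\otimes G_t$ and Lemma~\ref{lem:colour}(c). For (b), change $\lambda'$ to $\lambda$ one colour at a time. Each step contributes $(P_t(\lambda)-P_t(\lambda'))\otimes G_t$, with $G_t$ taken at an intermediate vector. Apply Lemma~\ref{lem:colour}(b) to the first factor.
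\end{proof}

\subsection{The adversary operators}

Fix a pair $c=(i,j)$. Its \emph{control data} $\xi$ consist of
\begin{itemize}
\item the value of $\sn_a$ for every bit $a$ of rows $i$ and $j$ whose position is in $Z_0$, and
\item the value of $\sx_a$ for every bit $a$ of every other row.
\end{itemize}
Let $\Pi_\xi$ be the corresponding projection. For a block $\beta$ of row $i$ or $j$, let $S_\beta\subseteq Z_0$ be the set of its recorded positions of colour $0$.

If $c$ uses $\beta$, let $\cB_{c,\beta}$ be the family of the sets $x_{\beta^{c'}}$, where $c'\ne c$ ranges over the other pairs that use $\beta$. These blocks lie outside rows $i$ and $j$, so $\xi$ determines the family. For the blocks $\beta,\beta^c$ that $c$ uses in layer $r$, put
\[
\theta^{c,\beta}=\theta(S_\beta,\cB_{c,\beta}),\qquad\lambda^{c,r}_k=\theta^{c,\beta}_k\,\theta^{c,\beta^c}_k .
\]
Next let $h_\beta=1-\chi(|S_\beta|/M-1)$. This is $0$ for $|S_\beta|\le M$ and $1$ for $|S_\beta|\ge2M$. Put
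\[
\phi_c=\prod_{u\in\{i,j\}}\chi\Bigl(\frac1{M^2}\sum_{\beta\text{ in row }u}|S_\beta|\Bigr)\ \chi\Bigl(\sum_{\substack{\beta\text{ in row }u\\ \text{used by }c}}h_\beta-d\Bigr).
\]
Adding a record never increases $\phi_c$. Finally, define
\[
\Gamma_c=\sum_\xi\Pi_\xi\otimes\phi_c\bigotimes_{r=1}^RG(\lambda^{c,r}).
\]
The $r$th factor acts on the positions outside $Z_0$ of the two blocks that $c$ uses in layer $r$. On all remaining bits, $\Gamma_c$ is the identity. In particular, $\Gamma_c$ commutes with $\sx_a$ for every bit $a$ outside rows $i$ and $j$.

Two observations will be used in every estimate on $\Gamma_c$.
\begin{enumerate}[label=(O\arabic*)]
\item Let $\nu_c$ be $\mu$ conditioned on $c$ having no common one outside $Z_0$. The $\Pi_\xi$ remain orthogonal projections in $L^2(\nu_c)$, so in that norm we may treat each $\xi$ separately. Moreover,
\[
\|\psi\|_c^2\le(1-m^{-2})^{-R|Z_0|}\|\psi\|_{\nu_c}^2\le\kappa^R\|\psi\|_{\nu_c}^2 .
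\]
\item If $\phi_c\ne0$, then at most $2d$ blocks used by $c$ have $|S_\beta|\ge2M$. In a layer without such a block, $\sum_k(1-\lambda_k^{c,r})\le8M$ by Lemma~\ref{lem:rates}(a). So by Lemma~\ref{lem:layer}(a), the tensor product of the $G(\lambda^{c,r})$ over any set of layers has squared norm $O(\kappa^{5dR})$.
\end{enumerate}
The factors from (O1) and (O2), together with the factor $\tilde O(\kappa^R)$ from Lemma~\ref{lem:layer}, multiply to at most
\begin{equation}\label{eq:loss}
\tilde O(\kappa^{7dR})=\tilde O(m^{56d/R})\le m^\eps .
\end{equation}

\begin{lemma}\label{lem:norm}
The operator $\Gamma_c$ fixes constant states, and $\|\Gamma_c\psi\|_c^2\le m^\eps\|\psi\|^2$ for all $\psi$.
\end{lemma}

\begin{proof}
On a constant state all $S_\beta$ are empty, so $\phi_c=1$, and every $G(\lambda)$ fixes constants. The bound follows from (O1), (O2) and~\eqref{eq:loss}.
\end{proof}

\subsection{The effect of one query}\label{sec:query}

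Throughout this subsection we fix a bit $a=(\beta,k)$, where $\beta$ lies in row $u$ and layer $r$. We also fix a bounded state $\psi$ that does not depend on $Z$. For a pair $c$ that uses $\beta$, let $W_{c,F}$ be the operator $W_F$ with $\beta'=\beta^c$. We identify a function of the control data, or of the outcome of a measurement, with the corresponding diagonal operator.

\begin{lemma}\label{lem:count}
Let $F\subseteq[R]$ with $|F|\ge3d$. In the following sums, $c$ ranges over the pairs that use $\beta$.
\begin{enumerate}[label=(\alph*)]
\item Let $\Lambda_c=\ind[\,|S_\beta\setminus\{k\}|<3M\,]\ \ind[\,|S_{\beta^c}|<3M\,]$. Then
\[
\E_Z\sum_c\langle\Lambda_cW_{c,F}\rangle\le\tilde O(M)\|\psi\|^2+\negl .
\]
\item Let $\Lambda_c=\ind[\lambda_k^{c,r}>0]\,\sx_{\beta^c,k}$ if the colour of $k$ is outside $F\cup\{0\}$, and let $\Lambda_c=0$ otherwise. Then
\[
\E_Z\sum_c\langle\Lambda_cW_{c,F}\rangle\le\tilde O(1)\|\psi\|^2+\negl .
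\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a block $\gamma$, let $\hat S_\gamma\subseteq[D]$ be the set of all its recorded positions, so that $S_\gamma=\hat S_\gamma\cap Z_0$. Put $\Lambda'_c=\ind[\,|S_\beta|\le3M\,]$ in case (a), and $\Lambda'_c=\ind[\theta_k^{c,\beta}>0]\,\sx_{\beta^c,k}$ in case (b). In both cases $\Lambda_c\preceq\Lambda'_c$ and $\Lambda_c\preceq\ind[\,|S_{\beta^c}|\le3M\,]$. Define
\[
X_c=\Lambda'_c\,\ind\bigl[\,|\hat S_\beta\cap x_{\beta^c}|\ge2d\,\bigr],\qquad
Y_c=\ind[\,|S_{\beta^c}|\le3M\,]\,\bigl(|\hat S_{\beta^c}|/m\bigr)^d .
\]
Each $X_c$ is diagonal in the measurement that selects $\sn$ on $\beta$ and $\sx$ elsewhere. Each $Y_c$ is diagonal in the measurement that selects $\sn$ everywhere. Neither measurement depends on $c$ or $Z$.

\emph{Reduction to $X_c$ and $Y_c$.} Fix $Z$ and $c$. Expand $\Lambda_cW_{c,F}$ into the terms
\[
\Lambda_c\prod_{t\in F'}H_t\prod_{t\in F\setminus F'}H'_t,\qquad F'\subseteq F.
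\]
The factors of one term act on disjoint sets of bits, so the term is diagonal in a single measurement. Its norm is polynomial in $m$, so by Lemma~\ref{lem:typical} the atypical outcomes contribute negligibly. On typical outcomes, each factor $H_t$ or $H'_t$ is at most $L$.

If $|F'|\ge2d$, we bound the term on typical outcomes by $L^R\Lambda'_c\prod_{t\in F'}\ind[H_t\ge1]$. This operator is at most $L^RX_c$. Otherwise the term has at least $d$ factors $H'_t$. We keep $d$ of them, bound the other factors $H_t,H'_t$ by $L$, and replace $\Lambda_c$ by $\ind[\,|S_{\beta^c}|\le3M\,]$. The resulting operator is at most $L^RY_c$. Hence
\[
\langle\Lambda_cW_{c,F}\rangle\le\tilde O(1)\bigl(\langle X_c\rangle+\langle Y_c\rangle\bigr)+\negl .
\]
We can now fix an outcome of the relevant measurement and average over $Z$. By the Chernoff bound,
\begin{equation}\label{eq:sample}
|\hat S_\gamma|>LM\quad\Longrightarrow\quad\Pr_Z[\,|S_\gamma|\le3M\,]=\negl .
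\end{equation}

\emph{The operators $Y_c$.} By~\eqref{eq:sample} and~\eqref{eq:params}, $\E_ZY_c\le m^{-10}+\negl$ on every outcome. There are at most $n$ pairs in the sum, so $\E_Z\sum_c\langle Y_c\rangle\le\|\psi\|^2$.

\emph{The operators $X_c$.} By Lemma~\ref{lem:typical} we may assume that the outcome is typical. Then the sets $B_c=x_{\beta^c}$ form a sparse family. Call $c$ \emph{active} if $|B_c\cap\hat S_\beta|\ge2d$. Only active pairs can have $X_c=1$.

In case (a), if $|\hat S_\beta|>LM$, then $\E_Z\sum_cX_c$ is negligible by~\eqref{eq:sample}. Otherwise, sparsity applied to $U=\hat S_\beta$ shows that at most $L^2M$ pairs are active. This proves (a).

In case (b), let $\mathcal F$ be the set of active pairs with $k\in B_c$. If $|\mathcal F|\le L^4$, then $\sum_cX_c\le L^4$. Suppose instead that $|\mathcal F|>L^4$. We greedily choose $L^2$ distinct pairs $c\in\mathcal F$ together with pairwise disjoint $d$-element sets $U_c\subseteq B_c\cap\hat S_\beta$. To see that this is possible, let $U$ be the union of the sets chosen so far. By sparsity, at most $L|U|\le dL^3$ pairs have $|B_c\cap U|>d$. Since $dL^3+L^2<L^4$, some unchosen pair of $\mathcal F$ has $d$ elements of $B_c\cap\hat S_\beta$ outside $U$.

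In the unconditioned colouring, the sets $U_c$ lie inside $Z_0$ independently, each with the constant probability $(R+1)^{-d}$. So more than $4L+1$ of them do, except with negligible probability. In that event, every family $\cB_{c,\beta}$ has more than $4L$ sets that contain $k$ and meet $S_\beta$ in at least $d$ positions, because it omits only one pair. By Lemma~\ref{lem:rates}(c), $\theta_k^{c,\beta}=0$ for all $c$. Thus $\E_Z\sum_cX_c$ is negligible, which proves (b).
\end{proof}

\begin{lemma}\label{lem:query}
$\displaystyle\E_Z\sum_{c\in\cC}\|[\Gamma_c,\sx_a]\psi\|_c^2\le O(m^{-2+5\eps})\|\psi\|^2+\negl$.
\end{lemma}

\begin{proof}
Only pairs containing the row $u$ contribute. We split the expectation according to the colour of $k$.

\emph{Colour $t\ge1$.} The commutator vanishes unless $c$ uses $\beta$. If it does, only the factor $G(\lambda^{c,r})$ fails to commute with $\sx_a$. By Lemma~\ref{lem:layer}(c), (O1), (O2) and~\eqref{eq:loss},
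\[
\|[\Gamma_c,\sx_a]\psi\|_c^2\le m^{-2+\eps}\sum_{|F|=3d,\ t\notin F}\bigl\langle\ind[\lambda_k^{c,r}>0]\,\sx_{\beta^c,k}\,W_{c,F}\bigr\rangle .
\]
By Lemma~\ref{lem:count}(b), this case contributes $\tilde O(m^{-2+\eps})\|\psi\|^2+\negl$.

\emph{Colour $0$.} Now $\sn_a$ is part of the control data. Superscripts $0$ and $1$ will indicate its value, with the rest of the control data held fixed. Then $\Gamma_c=(1-\sn_a)\otimes\Gamma_c^0+\sn_a\otimes\Gamma_c^1$, so
\[
[\Gamma_c,\sx_a]=[\sn_a,\sx_a]\otimes(\Gamma_c^1-\Gamma_c^0).
\]
By~\eqref{eq:bit}, the first factor contributes at most $1/m$ to the squared $\nu_c$-norm. For each value of the remaining control data, the second factor equals
\begin{equation}\label{eq:two}
(\phi_c^1-\phi_c^0)\bigotimes_{s}G(\lambda^{c,s,0})
\ +\ \phi_c^1\bigl(G(\lambda^{c,r,1})-G(\lambda^{c,r,0})\bigr)\otimes\bigotimes_{s\ne r}G(\lambda^{c,s}).
\end{equation}
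Since $\phi_c^1\le\phi_c^0$, both terms vanish unless $\phi_c^0\ne0$. So (O2) applies to both.

For the first term, we may assume that row $u$ has fewer than $M^2$ records of colour $0$ other than $a$, since otherwise $\phi_c^0=0$ for all $c\ni u$. Then at most $M$ blocks $\gamma$ of row $u$ have $h^1_\gamma>0$. Let $\mathcal D$ be the set of pairs that use more than $d$ of these blocks. It depends only on the records of row $u$, and $|\mathcal D|\le m$ by Lemma~\ref{lem:labels}(b). Since $\chi$ is $1$-Lipschitz,
\[
|\phi_c^1-\phi_c^0|\le M^{-2}+M^{-1}\ind[c\in\mathcal D].
\]
The right sides are diagonal in one measurement for all $c\ni u$, and their squares sum to at most $2nM^{-4}+2mM^{-2}=O(m^{-1+4\eps})$. Hence the first term of~\eqref{eq:two} contributes at most
\[
m^{-1}\cdot m^\eps\cdot O(m^{-1+4\eps})\|\psi\|^2=O(m^{-2+5\eps})\|\psi\|^2 .
\]

By Lemma~\ref{lem:rates}(a), the second term vanishes unless $c$ uses $\beta$ and both $|S_\beta\setminus\{k\}|$ and $|S_{\beta^c}|$ are less than $3M$. By Lemma~\ref{lem:rates}(b), $\|\lambda^{c,r,1}-\lambda^{c,r,0}\|_2^2=\tilde O(m^{2\eps})$. Lemmas~\ref{lem:layer}(b) and~\ref{lem:count}(a) now bound the contribution of this term by
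\[
m^{-1}\cdot m^{-2+\eps}\cdot\tilde O(m^{2\eps})\cdot\tilde O(M)\|\psi\|^2+\negl=\tilde O(m^{-2+2\eps})\|\psi\|^2+\negl .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:layered}}

Take an algorithm for \LRows{} and reduce its error to $1/m$, at the cost of a factor $O(\log m)$. Let $q$ be the resulting number of queries. Defer all measurements, and let $\psi_s(x)$ be the state on input $x$ after $s$ queries. We track
\[
\Delta_s=\E_Z\sum_{c\in\cC}\langle\psi_s,\Gamma_c\psi_s\rangle_c .
\]
Unitaries on the workspace do not change this quantity.

\emph{Initial value.} The state $\psi_0$ is constant, so $\Delta_0=|\cC|$ by Lemma~\ref{lem:norm}.

\emph{Final value.} Let $\psi$ be the final state, and fix $c=(i,j)$. Let $f_c(x)$ count the rows of $I\setminus\{i\}$ that form an orthogonal pair with a row of $J\setminus\{j\}$. Let $\Pi$ act on $\psi(x)$ by projecting onto the outputs greater than $f_c(x)$. It commutes with $\Gamma_c$, because $f_c$ does not depend on rows $i$ and $j$.

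If $c$ is orthogonal, then $f>f_c$. Hence $\|(1-\Pi)\psi\|_c^2\le1/m$. On the other hand, $f=f_c$ unless $i$ or $j$ belongs to an orthogonal pair. Hence $\|\Pi\psi\|^2\le2np+1/m\le3m^{-2\eps}$. By Lemma~\ref{lem:norm},
\[
|\langle\psi,\Gamma_c\psi\rangle_c|\le\|\Gamma_c\Pi\psi\|_c+\|(1-\Pi)\psi\|_c\,\|\Gamma_c\psi\|_c=O(m^{-\eps/2}).
\]
Thus $|\Delta_q|\le|\cC|/2$.

\emph{One query.} Let $\psi^a$ be the component of the current state in the subspace that queries bit $a$, and let $u(a)$ be the row of $a$. Each $\psi^a$ is bounded and independent of $Z$, and $\sum_a\|\psi^a\|^2\le1$. With $O_a=1-2\sx_a$, the query changes $\Delta$ by
\[
\E_Z\sum_a\sum_{c\ni u(a)}\langle O_a\psi^a,[\Gamma_c,O_a]\psi^a\rangle_c .
\]
By Cauchy--Schwarz, Lemma~\ref{lem:few} and Lemma~\ref{lem:query}, the absolute value of this change is at most
\[
2\sum_a\Bigl(\sum_{c\ni u(a)}\|\psi^a\|_c^2\Bigr)^{1/2}\Bigl(\E_Z\sum_c\|[\Gamma_c,\sx_a]\psi^a\|_c^2\Bigr)^{1/2}
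=\tilde O\bigl(p^{-1/2}m^{-1+5\eps/2}\bigr)\le m^{1/2+4\eps}.
\]

Since $|\cC|\ge m^{6-\eps}$, we obtain $q\ge\frac12m^{11/2-5\eps}$. Dividing by the cost of error reduction proves the theorem.\qed

\section{Uncovered Set}

\subsection{Lower bound}

We first arrange the blocks in two matrices. Each layer follows the construction of Ruzsa and Szemer\'edi~\cite{RS78}.

\begin{lemma}\label{lem:embed}
An input $x$ of \LRows{} can be encoded by Boolean matrices $A$ and $B$, with row sets $I$ and $J$ and a common set of at most $n+4n\ln m$ columns, as follows. Every entry is a constant or a fixed bit of $x$, and $A_i\cap B_j=\emptyset$ if and only if $(i,j)$ is an orthogonal pair of $\cC$.
\end{lemma}

\begin{proof}
Take a group of $D$ columns for every $(r,s)\in[R]\times\mathbb Z_m$. In row $A_i$, write the block $(i,r,z)$ in group $(r,\ell_r(i)+z)$ whenever $z-\ell_r(i)\in\Sigma$. In row $B_j$, write the block $(j,r,z)$ in group $(r,\ell_r(j)+z)$ whenever $\ell_r(j)-z\in\Sigma$. Fill the rest with zeros.

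Let $(i,j)\in\cC$. Its two blocks of layer $r$ both appear in group $(r,\ell_r(i)+\ell_r(j))$. Conversely, suppose that both rows have a block in group $(r,s)$. Then $s-2\ell_r(i)$ and $2\ell_r(j)-s$ lie in $\Sigma$, and their sum is twice the element $\ell_r(j)-\ell_r(i)$ of $\Sigma$. By Theorem~\ref{thm:behrend} the three elements are equal, so $s=\ell_r(i)+\ell_r(j)$. The rows are therefore disjoint exactly when $(i,j)$ is orthogonal.

Finally, add a column for each $j\in J$. It has ones in $B_j$ and in the rows $A_i$ with $(i,j)\notin\cC$, and zeros elsewhere. This makes $A_i$ and $B_j$ intersect for all $(i,j)\notin\cC$ and does not affect the pairs in $\cC$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every constant $\eps'>0$, computing $|\UC(T)|$ for $N$-vertex tournaments with bounded error requires $\Omega(N^{11/6-\eps'})$ quantum queries.
\end{theorem}

\begin{proof}
Let $\eps=\min(\eps'/3,1/10)$, and let $m$ be the largest odd integer with $3n+4n\ln m+2\le N$. Then $m^3=\Theta(N/\log N)$. Take $A$ and $B$ from Lemma~\ref{lem:embed}, and add zero columns until the column set $K$ has size $N-2n-2$.

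\emph{Construction of the tournament.} The vertex set of $T_x$ is $I\cup J\cup K\cup\{h,w\}$, and its arcs are as follows.
\begin{enumerate}[label=(E\arabic*)]
\item For $i\in I$, $j\in J$ and $k\in K$, we have $i\to k$ if and only if $A_{ik}=1$, and $k\to j$ if and only if $B_{jk}=1$.
\item $J\to I$, \ $I\cup J\to h$, \ $h\to K\cup\{w\}$, \ and $w\to I\cup J\cup K$.
\item The sets $I$ and $J$, whose size is odd, carry fixed regular tournaments. The set $K$ carries any fixed tournament.
\end{enumerate}

\emph{The kings.} The vertex $h$ is a king through $w$, and $w$ is a king because it reaches $h$ through $I$. No vertex of $K$ is a king, since the only in-neighbour of $w$ is $h$, which beats $K$. Every vertex of $I\cup J$ beats $h$, reaches $K\cup\{w\}$ through $h$, and reaches its own part in at most two steps by (E3). As $J\to I$, every vertex of $J$ is a king.

A vertex $j\in J$ beats $I\cup\{h\}$. So $i\in I$ reaches $j$ in at most two steps if and only if $i\to k\to j$ for some $k\in K$, that is, $A_i\cap B_j\ne\emptyset$. Consequently
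\[
|\UC(T_x)|=2n+2-f(x).
\]
Each edge of $T_x$ depends on at most one bit of $x$. Theorem~\ref{thm:layered} therefore gives the lower bound $\Omega(m^{11/2-6\eps})=\Omega(N^{11/6-3\eps})$.
\end{proof}

\subsection{Upper bound}

We now solve \ORows{} on arbitrary inputs $A,B\in\{0,1\}^{N\times N}$. In this subsection $m=\lceil N^{1/3}\rceil$. We begin with a deterministic procedure that reads few ones, although it may read many zeros.

A pair $(i,j)\in[N]^2$ \emph{closes} once we have read $A_{ik}=B_{jk}=1$ for some $k$. Until then it is \emph{open}. A triple $(i,j,k)$ is \emph{live} if $(i,j)$ is open and neither $A_{ik}$ nor $B_{jk}$ has been read as $0$.

Open pairs place tokens on the unread entries of $B$ that could close them. Each phase of Algorithm~\ref{alg:prune} works with a set $\mathcal G$ of pairs and a token limit $b$. A pair is \emph{ready} if it is open, lies in $\mathcal G$, and currently has fewer than $b$ tokens placed. When a pair closes, its tokens are removed at once.

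\begin{algorithm}[ht]
\caption{$\textsc{Prune}(A,B)$}\label{alg:prune}
\begin{algorithmic}[1]
\State $\mathcal G\gets[N]^2$
\While{$\mathcal G\ne\emptyset$}\Comment{one phase}
 \State remove all tokens, and set $b\gets\lceil2N^2m/|\mathcal G|\rceil$
 \While{some unread $A_{ik}$ lies in at least $m^2$ live triples of ready pairs}
  \State read the first such entry $A_{ik}$
  \If{$A_{ik}=1$}
   \For{each $j$ such that $(i,j)$ is ready and $B_{jk}$ is unread}
    \State place a token of $(i,j)$ on $B_{jk}$
    \State if $B_{jk}$ now has $m$ tokens, read it and remove its tokens
   \EndFor
  \EndIf
 \EndWhile
 \State $\mathcal G\gets$ the open pairs of $\mathcal G$ that are not ready
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:prune}
Algorithm~\ref{alg:prune} reads $O(N^{5/3}\log N)$ ones and leaves $O(N^{8/3}\log N)$ live triples.
\end{lemma}

\begin{proof}
\emph{Phases.} At most $N^2m$ tokens are present at any time. A pair that stays in $\mathcal G$ has $b$ of them, so each phase at least halves $|\mathcal G|$. There are $O(\log N)$ phases.

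\emph{Ones of $B$.} An entry of $B$ is read when it holds tokens of $m$ distinct open pairs. If it is $1$, all of them close. This happens at most $N^2/m$ times.

\emph{Ones of $A$.} Fix a phase. At most $N^2m$ tokens are either removed because their entry is read or still present at the end of the phase. All other tokens are removed because their pair closes, and there are at most $b|\mathcal G|\le3N^2m$ of these. So at most $4N^2m$ tokens are placed. When we read $A_{ik}=1$, each of at least $m^2$ ready pairs either closes or places a token. The phase therefore reads at most $(4N^2m+N^2)/m^2\le5N^2/m$ ones of $A$.

\emph{Live triples.} Consider a triple $(i,j,k)$ that is live at the end. If $A_{ik}$ has been read, then it is $1$, and each such entry lies in $N$ triples. Otherwise, consider the end of the phase in which $(i,j)$ left $\mathcal G$. At that time the pair was ready, the triple was live, and $A_{ik}$ was unread. By the stopping condition, each phase accounts for fewer than $N^2m^2$ such triples. Both kinds number $O(N^{8/3}\log N)$.
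\end{proof}

\begin{theorem}\label{thm:upper}
Both \ORows{} and the uncovered set of an $N$-vertex tournament can be computed with bounded error using $\tilde O(N^{11/6})$ quantum queries.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:prune} reads at most $2N^2$ entries. By Lemma~\ref{lem:prune} and Theorem~\ref{thm:linlin}, its transcript can be obtained with error at most $1/10$ using $\tilde O(\sqrt{N^2\cdot N^{5/3}})=\tilde O(N^{11/6})$ queries. Given the transcript, $A_i$ meets every row of $B$ if and only if the formula
\[
\bigwedge_{j:\ (i,j)\text{ open}}\ \ \bigvee_{k:\ (i,j,k)\text{ live}}(A_{ik}\wedge B_{jk})
\]
is true. It has $2t_i$ leaves, where $t_i$ counts the live triples with first coordinate $i$. We evaluate each formula with error at most $1/(10N)$ by Theorem~\ref{thm:formula} and repetition. The total cost is
\[
O(\log N)\sum_i\sqrt{t_i}\le O(\log N)\Bigl(N\sum_it_i\Bigr)^{1/2}=\tilde O(N^{11/6}).
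\]

For a tournament, let $A_i$ consist of $i$ and its out-neighbours, and let $B_j$ consist of $j$ and its in-neighbours. Then $i$ is a king exactly when $A_i$ meets every $B_j$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove Theorem~\ref{thm:main}.

\section{Eccentricities and Maximal Sets}

The same exponent applies to other problems that ask for all rows with, or without, a disjoint partner. The reductions are standard; compare~\cite{GLZ26}.

\begin{corollary}\label{cor:other}
Each of the following problems has bounded-error quantum query complexity $\tilde O(N^{11/6})$, and $\Omega(N^{11/6-\eps})$ for every constant $\eps>0$:
\begin{enumerate}[label=(\alph*)]
\item \ORows;
\item given the adjacency matrix of an undirected $N$-vertex graph, listing its vertices of eccentricity at most two;
\item given the incidence matrix of a list of $N$ subsets of $[N]$, listing the members that are contained in no other member.
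\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For (b), let the rows of $A$ and $B$ be the closed neighbourhoods. For (c), with sets $X_1,\dots,X_N$, take new elements $e_1,\dots,e_N$ and put $A_i=X_i\cup\{e_i\}$ and $B_j=([N]\setminus X_j)\cup\{e_j\}$. These are disjoint exactly when $i\ne j$ and $X_i\subseteq X_j$. Repeating rows makes the matrices square.

For the lower bounds, take $A$ and $B$ from Lemma~\ref{lem:embed} with column set $K$ and $m^3=\Theta(N/\log N)$. For (a), pad them with repeated rows and zero columns. For (b), join each vertex of $I\cup J$ to the columns in its row, and join a new vertex to all of $I\cup K$. Then $i\in I$ has eccentricity at most two exactly when $A_i$ meets every $B_j$. For (c), use the sets $A_i\cup\{i\}$ and $(K\setminus B_j)\cup I$ over the universe $K\cup I$. The set of $i$ is contained in another member exactly when $A_i$ is disjoint from some $B_j$. Zero columns and empty sets adjust the sizes to $N$. In each case the output determines $f(x)$, so Theorem~\ref{thm:layered} applies.
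\end{proof}

\end{document}
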